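\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Sharp rates of convergence of global codifferential descent for DC functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When Dolgopolik's global optimality conditions for a DC function fail, each least-norm element that witnesses the
failure yields a better point. We ask what happens if this improvement is repeated, always with the witness of largest
norm. For every DC function that is bounded below on a Hilbert space, the values converge to the global infimum. If a
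global minimizer lies at distance $R$ from the starting point, the relative gap after $k$ steps is at most
$3 \sqrt{1 + R^2}\, k^{-3/2}$, whatever the dimension and the DC decomposition. The exponent and the constant $3$ are
best possible. We also find the asymptotically exact worst-case number of steps needed to reach a relative gap
$\varepsilon$ on two smaller classes. It is $(4/3)^{1/3} R^{2/3} \ln(1/\varepsilon)$ if the initial sublevel set lies
within distance $R$ of a minimizer, and $2^{-1/3} (R \ln(1/\varepsilon))^{2/3}$ for convex functions, as long as
$\ln(1/\varepsilon) = o(R^2)$. If one instead takes the witness giving the best function value, no rate in terms of $R$
exists.
\end{abstract}

\section{Introduction}

Necessary and sufficient conditions for global optimality are a distinctive feature of DC optimization
\cite{HiriartUrruty}, but the complexity theory of the subject is mostly local. Tight estimates are known for the DC
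algorithm \cite{AKZ,RPG,GrattonToint}, and without further assumptions they measure only criticality. Estimates for
global methods based on lower models typically contain a dimension in the exponent (see, e.g., \cite{Pirani}).

Building on Demyanov's codifferential calculus \cite{DemRub}, Dolgopolik \cite{Source} obtained global optimality
conditions of the following kind. At a point $x$ one projects the origin onto each set of a family of convex sets,
indexed by $z$, and obtains pairs $(a(z), v(z))$. The point $x$ is a global minimizer exactly when all $a(z)$ are
nonnegative. If $a(z) < 0$, then $x + v(z)/a(z)$ is a better point. The examples in \cite{Source} perform one such step.
For piecewise affine functions a suitable repetition of the step, called the method of global codifferential descent,
is known to terminate \cite{MGCD}. As far as we know, it has not been asked whether repeated steps reach the global
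infimum of a general DC function, or how fast.

We answer both questions for the rule that selects, among the pairs with $a(z) < 0$, one of largest norm. For any
global minimizer $x_*$ the iterates satisfy
$$
  f(x_k) - f(x_*) \le \frac{3 \sqrt{1 + \| x_0 - x_* \|^2}}{k^{3/2}} \big( f(x_0) - f(x_*) \big).
$$
No compactness, Lipschitz constant or growth condition is involved, and the estimate holds even when the iterates move
away from $x_*$ to infinity. The convergence is linear if the initial sublevel set is bounded, and superlinear if $f$
is convex. In all three cases we construct functions that match our estimates, including the leading constant. A
relaxed rule with the same order of convergence covers the case when a pair of largest norm does not exist.

In the convex case each step needs one projection, the same one as in the method of hypodifferential descent. The rates
known for that method are $\mathcal{O}(1/k)$ \cite{MGCD}, $\mathcal{O}(1/k^2)$ with acceleration \cite{Hypo}, and
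linear under additional assumptions \cite{Hypo,Abbasov}. These results also allow hypodifferentials that are only local
models. We show that for a global hypodifferential the step size $1/|a|$ gives a superlinear rate on every convex
function having a minimizer.

Several earlier ideas are related to ours. The step turns out to maximize a regularised version of the quotient that
defines the global slope \cite{AGS}. Minimizing sequences were built from the global slope, for a different purpose, in
\cite{ThibaultZagrodny}. Another idealised method with global guarantees is the ball-proximal point method, whose
nonconvex analysis relies on an alignment condition \cite{Broximal}. The power $R^{2/3}$ occurs in the accelerated
method of Carmon et al.\ \cite{Carmon} for convex functions with a ball optimization oracle. Our subproblem is
different, and we obtain this power with neither momentum nor convexity. Our estimates count steps rather than
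arithmetic operations. A step amounts to $m$ projections if the subtracted convex function is a maximum of $m$ affine
functions, but in general it is itself a global optimization problem.

Section~\ref{Sect_Method} defines the method and describes it in terms of the function alone. The three upper estimates
are proved in Section~\ref{Sect_Rates}, and their sharpness in Section~\ref{Sect_Sharp}. Section~\ref{Sect_Rule} shows
that the selection rule cannot be replaced by the choice of the best function value.

\section{Steepest global descent}
\label{Sect_Method}

We first recall the constructions of \cite{Source}. Let $\mathcal{H}$ be a real Hilbert space, and let $f = g - h$, where
$g, h \colon \mathcal{H} \to \mathbb{R}$ are closed convex functions. Throughout the article $f$ is assumed to be
bounded below, and $f_* = \inf f$. The space $\mathbb{R} \times \mathcal{H}$ carries the norm
$\| (a, v) \| = \sqrt{a^2 + \| v \|^2}$, and we write
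$$
  \ell(x, y) = \sqrt{1 + \| x - y \|^2}.
$$
This function is convex and $1$-Lipschitz in each argument.

An \textit{affine support set} of $g$ is a closed convex set $S_g \subset \mathbb{R} \times \mathcal{H}$ such that
$g(x) = \sup_{(a, v) \in S_g} (a + \langle v, x \rangle)$ for all $x$. Given such sets $S_g$ and $S_h$, the
\textit{global codifferential} of $f$ at $x$ is the pair
\begin{align*}
  \underline{d} f(x) &= \{ (a - g(x) + \langle v, x \rangle, v) \mid (a, v) \in S_g \}, \\
  \overline{d} f(x) &= \{ (- b + h(x) - \langle w, x \rangle, - w) \mid (b, w) \in S_h \}.
\end{align*}
For each $x$ fix a set $C(x)$ with $\cl\co C(x) = \overline{d} f(x)$. For $z \in C(x)$ let $p(z) = (a(z), v(z))$ be the
element of least norm in $\underline{d} f(x) + z$, and put
$$
  \phi_z(y) = \sup_{(a, v) \in \underline{d} f(x) + z} \big( a + \langle v, y - x \rangle \big).
$$
By these definitions
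\begin{equation} \label{InfRepr}
  f(y) - f(x) = \inf_{z \in C(x)} \phi_z(y) \quad \forall y \in \mathcal{H}.
\end{equation}
The infimum is attained if $C(x) = \overline{d} f(x)$ \cite[Remark~1]{Source}. Each $\phi_z$ is bounded below by
\eqref{InfRepr}, and for such functions \cite[Proposition~2 and Remark~2]{Source} state that
\begin{equation} \label{SignTest}
  a(z) \ge 0 \iff \phi_z(y) \ge 0 \quad \forall y \in \mathcal{H}.
\end{equation}
Hence $x$ is a global minimizer iff the set $C_-(x) = \{ z \in C(x) \mid a(z) < 0 \}$ is empty. For $z \in C_-(x)$ we
write $y(z) = x + v(z)/a(z)$. We measure the violation of the optimality conditions by
$$
  \rho(x) = \sup\{ \| p(z) \| \mid z \in C_-(x) \}, \qquad \sup \emptyset = 0.
$$
The classical duality for minimum norm problems (see, e.g., \cite{Luenberger}) shows that $\rho$ depends on $f$ only.

\begin{proposition} \label{Prp_Slope}
For any $z \in C_-(x)$ and $y \in \mathcal{H}$ one has $\phi_z(y) \ge - \| p(z) \| \ell(x, y)$, with equality iff
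$y = y(z)$. Consequently,
\begin{equation} \label{Decrease}
  f(x) - f(y(z)) \ge \| p(z) \| \ell(x, y(z)) = \frac{\| p(z) \|^2}{|a(z)|},
\end{equation}
and
\begin{equation} \label{Slope}
  \rho(x) = \sup_{y \in \mathcal{H}} \frac{f(x) - f(y)}{\ell(x, y)}.
\end{equation}
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality
$\phi_z(y) \ge a(z) + \langle v(z), y - x \rangle \ge - \| p(z) \| \ell(x, y)$. Equality requires $(1, y - x)$ to be a
negative multiple of $p(z)$, that is, $y = y(z)$. On the other hand, the least-norm element satisfies
$a(z) a + \langle v(z), v \rangle \ge \| p(z) \|^2$ for all $(a, v) \in \underline{d} f(x) + z$. Division by $a(z) < 0$
gives $\phi_z(y(z)) \le - \| p(z) \|^2 / |a(z)|$. Since $\ell(x, y(z)) = \| p(z) \| / |a(z)|$, equality does hold at
$y(z)$.

Now \eqref{Decrease} follows from \eqref{InfRepr}, and it gives the inequality ``$\le$'' in \eqref{Slope}. By the first
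statement and \eqref{SignTest} one has $\phi_z(y) \ge - \rho(x) \ell(x, y)$ for every $z \in C(x)$. Taking the infimum
over $z$ gives the opposite inequality.
\end{proof}

Fix a tolerance $\eta \in [0, 3/4)$ and a point $x_0$. \textit{Steepest global descent} is the following iteration. If
$C_-(x_k) = \emptyset$, put $x_{k + 1} = x_k$. Otherwise choose $z_k \in C_-(x_k)$ such that
\begin{equation} \label{Rule}
  \| p(z_k) \|^2 + \eta\, a(z_k)^2 \ge \rho(x_k)^2,
\end{equation}
and put $x_{k + 1} = x_k + v(z_k)/a(z_k)$. We call the method \textit{exact} if $\eta = 0$. The exact method is clearly
well defined if the sets $C(x)$ are finite. The next result covers other cases.

\begin{proposition} \label{Prp_WellDefined}
Suppose that $x_k$ is not a global minimizer.
\begin{enumerate}
\item If $\eta > 0$, then some $z_k \in C_-(x_k)$ satisfies \eqref{Rule}.

\item If $\eta = 0$, then every possible $x_{k + 1}$ maximizes the quotient in \eqref{Slope} with $x = x_k$. If also
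$C(x_k) = \overline{d} f(x_k)$, then every maximizer is a possible $x_{k + 1}$.

\item A maximizer exists if $f$ is weakly lower semicontinuous, in particular, if $f$ is convex or $\mathcal{H}$ is
finite dimensional.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $x = x_k$ and $\rho = \rho(x)$, so that $0 < \rho \le f(x) - f_*$.

1. By \eqref{Decrease} one has $|a(z)| \ge \| p(z) \|^2 / (f(x) - f_*)$ on $C_-(x)$. Thus $|a(z)|$ stays away from zero
as $\| p(z) \| \to \rho$, and \eqref{Rule} holds once $\| p(z) \|$ is close enough to $\rho$.

2. The first claim follows from \eqref{Decrease}. Given a maximizer $y$, choose $z$ with
$\phi_z(y) = f(y) - f(x) = - \rho \ell(x, y)$. Then $z \in C_-(x)$ by \eqref{SignTest}, and
Proposition~\ref{Prp_Slope} yields $\| p(z) \| = \rho$ and $y = y(z)$.

3. A maximizing sequence $\{ y_n \}$ is bounded, since $f$ is bounded below and $\rho > 0$. Therefore
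$f(y_n) + \rho \ell(x, y_n) \to f(x)$. Any weak limit point $y$ satisfies $f(y) + \rho \ell(x, y) \le f(x)$ and so is a
maximizer.
\end{proof}

\section{Rates of convergence to the global minimum}
\label{Sect_Rates}

In this section $\{ x_i \}$ is generated by steepest global descent. We compare $f(x_k)$, $k \ge 1$, with $f(y)$ for a
point $y$ such that $f(y) \le f(x_0)$. All our estimates are trivial if $f(x_k) \le f(y)$, so in the proofs and in the
next proposition we suppose that $f(y) < f(x_k)$. Then none of $x_0, \ldots, x_k$ is a global minimizer, and the numbers
\begin{gather*}
  \delta_i = f(x_i) - f(y), \quad \omega_i = \rho(x_i)^{-2} \qquad (0 \le i \le k), \\
  \Delta_i = \delta_i - \delta_{i + 1}, \quad L_i = \ln(\delta_i / \delta_{i + 1}), \quad
  s_i = \| x_{i + 1} - x_i \| \qquad (0 \le i < k)
\end{gather*}
are positive. Put also $\omega_{-1} = 0$ and $\varkappa = 3/4 - \eta$.

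The analysis sets two facts against each other. First, the method could have gone from $x_{i - 1}$ directly to
$x_{i + 1}$, but gained little or nothing by doing so. This forces $\rho$ to decrease at a definite rate. Second,
$\rho$ cannot be small unless the gap is small.

\begin{proposition} \label{Prp_Basic}
One has $\omega_0 \ge \varkappa / \Delta_0^2$ and
\begin{equation} \label{ThreePoint}
  \omega_i - \omega_{i - 1} \ge \varkappa \left( \frac{1}{\Delta_i^2} + \frac{1}{\Delta_i \Delta_{i - 1}} \right)
  \qquad (1 \le i < k).
\end{equation}
Moreover,
\begin{equation} \label{Gap}
  \omega_i \delta_i^2 \le \ell(x_i, y)^2, \qquad \delta_i \ell(x_i, y) \le \delta_0 \ell(x_0, y) \qquad (0 \le i \le k).
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell_i = \ell(x_i, x_{i + 1}) = \| p(z_i) \| / |a(z_i)|$. Rule \eqref{Rule} says that
$\omega_i \| p(z_i) \|^2 \ge \ell_i^2 / (\ell_i^2 + \eta)$. Hence \eqref{Decrease} gives
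\begin{equation} \label{StepLength}
  \omega_i \Delta_i^2 \ge \frac{\ell_i^4}{\ell_i^2 + \eta} \ge \ell_i^2 - \eta = s_i^2 + 1 - \eta.
\end{equation}
In particular, $\omega_0 \Delta_0^2 \ge \varkappa$.

Let $1 \le i < k$, $P = \Delta_{i - 1}$ and $Q = \Delta_i$. By \eqref{Slope} at $x_{i - 1}$ and the triangle inequality,
$\omega_{i - 1} (P + Q)^2 \le 1 + (s_{i - 1} + s_i)^2$. With the Cauchy--Schwarz inequality and \eqref{StepLength} this
yields
$$
  \omega_{i - 1} (P + Q) - \frac{1}{P + Q} \le \frac{s_{i - 1}^2}{P} + \frac{s_i^2}{Q}
  \le \omega_{i - 1} P + \omega_i Q - (1 - \eta) \left( \frac{1}{P} + \frac{1}{Q} \right).
$$
Since $1/(P + Q) \le (1/P + 1/Q)/4$, we get $(\omega_i - \omega_{i - 1}) Q \ge \varkappa (1/P + 1/Q)$, which is
\eqref{ThreePoint}.

The first inequality in \eqref{Gap} is a case of \eqref{Slope}. Together with \eqref{StepLength} it gives
$\Delta_i \ge \rho(x_i) s_i \ge \delta_i s_i / D_i$, where $D_i = \ell(x_i, y)$. Therefore
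$$
  \delta_{i + 1} D_{i + 1} \le \delta_i (1 - s_i / D_i)(D_i + s_i) \le \delta_i D_i,
$$
which proves the second one.
\end{proof}

We can now prove the main result.

\begin{theorem} \label{Thrm_General}
For any $y$ with $f(y) \le f(x_0)$ and any $k \ge 1$ one has
\begin{equation} \label{MainRate}
  f(x_k) - f(y) \le \frac{3}{\sqrt{1 - 4 \eta / 3}} \cdot \frac{\sqrt{1 + \| x_0 - y \|^2}}{k^{3/2}}
  \big( f(x_0) - f(y) \big).
\end{equation}
In particular, $f(x_k) \to f_*$, whether or not the infimum is attained.
\end{theorem}

\begin{proof}
Proposition~\ref{Prp_Basic} and \eqref{MainRate} are invariant under multiplication of $f$ by a positive number, so we
may suppose that $\delta_0 \ell(x_0, y) = 1$. Define
$$
  t_i = \delta_i^{-2/3}, \quad \nu_i = \omega_i^{1/6}, \quad \alpha_i = t_{i + 1} - t_i, \quad
  \beta_i = \frac{\alpha_i + \alpha_{i - 1}}{2},
$$
with $t_{-1} = t_0$, so that $\alpha_{-1} = \nu_{-1} = 0$. By \eqref{Gap} one has $\omega_i \le \delta_i^{-4}$, that is,
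$\nu_i \le t_i$. The inequality $1 - \lambda^{3/2} \le \frac{3}{2}(1 - \lambda)$ with $\lambda = t_i / t_{i + 1}$ gives
\begin{equation} \label{Bernoulli}
  \Delta_i \le \frac{3 \alpha_i}{2\, t_i^{3/2}\, t_{i + 1}}.
\end{equation}
We claim that
\begin{equation} \label{Increment}
  \nu_i - \nu_{i - 1} \ge \frac{2 \varkappa}{27}
  \left( \frac{(t_{i + 1} / t_i)^2}{\alpha_i^2} + \frac{(t_{i - 1} / t_i)^{3/2}}{\beta_i^2} \right)
  \qquad (0 \le i < k).
\end{equation}
Let $i \ge 1$. Since $\nu_{i - 1} \le \nu_i \le t_i$, one has
$\omega_i - \omega_{i - 1} \le 6 t_i^5 (\nu_i - \nu_{i - 1})$. Hence \eqref{ThreePoint} and \eqref{Bernoulli} imply that
$$
  \nu_i - \nu_{i - 1} \ge \frac{\varkappa}{6} \cdot \frac{4}{9} \left( \frac{(t_{i + 1} / t_i)^2}{\alpha_i^2}
  + \frac{(t_{i + 1} / t_i)(t_{i - 1} / t_i)^{3/2}}{\alpha_i \alpha_{i - 1}} \right),
$$
and \eqref{Increment} follows from $t_{i + 1} \ge t_i$ and $\alpha_i \alpha_{i - 1} \le \beta_i^2$. For $i = 0$ one has
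$$
  \nu_0 \ge \frac{\omega_0}{t_0^5} \ge \frac{\varkappa}{t_0^5 \Delta_0^2}
  \ge \frac{2 \varkappa}{27} \cdot \frac{6 (t_1 / t_0)^2}{\alpha_0^2},
$$
which suffices because $1/\beta_0^2 = 4/\alpha_0^2$.

Sum \eqref{Increment} over $i$. The left-hand sides add up to $\nu_{k - 1} \le t_k$. On the right there are $2k$
fractions. The product of their numerators is $(t_k / t_0)^2 (t_0 / t_{k - 1})^{3/2} \ge 1$. The $2k$ numbers
$\alpha_i, \beta_i$ have sum at most $2 t_k$, so their geometric mean is at most $t_k / k$. By the inequality of
arithmetic and geometric means,
$$
  t_k \ge \frac{2 \varkappa}{27} \cdot 2k \cdot \frac{k^2}{t_k^2}.
$$
Thus $\delta_k^{-2} = t_k^3 \ge (1 - 4\eta/3) k^3 / 9$, which is \eqref{MainRate}. Finally, \eqref{MainRate} shows that
$\lim f(x_k) \le f(y)$ for every $y$ with $f(y) \le f(x_0)$.
\end{proof}

\begin{remark}
(i)~For $\eta = 0$ the proof uses only the triangle inequality and the fact that $x_{i + 1}$ maximizes the quotient in
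\eqref{Slope}. The estimate therefore holds for such sequences of maximizers of an arbitrary real function on an
arbitrary metric space. The same applies to Theorem~\ref{Thrm_Bounded} below.

\noindent(ii)~Equality and inequality constraints can be treated with the $\ell_1$ penalty function
$F_\lambda = f_0 + \lambda \varphi$ of \cite[Section~3]{Source}. Suppose that a globally optimal solution $x_*$ of the
constrained problem minimizes $F_{\lambda_0}$, and apply the method to $F_\lambda$ with $\lambda > \lambda_0 \ge 0$.
Both $f_0(x_k) - f_0(x_*)$ and $(\lambda - \lambda_0) \varphi(x_k)$ are at most
$F_\lambda(x_k) - F_\lambda(x_*) = \mathcal{O}(k^{-3/2})$.

\noindent(iii)~Using the norm $\sqrt{a^2 + \lambda^2 \| v \|^2}$ in the projections corresponds to a dilation of
$\mathcal{H}$, which divides all distances in our estimates by $\lambda$. For large $\lambda$ a single step comes close
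to solving the original problem. Weights of this kind are used for hypodifferential descent in \cite{Abbasov}.
\end{remark}

If the iterates stay bounded, the convergence is linear.

\begin{theorem} \label{Thrm_Bounded}
Suppose that $f(y) \le f(x_0)$, $k \ge 1$, and $\ell(x_i, y) \le D$ for all $i < k$. Let $\tau$ be the positive root of
the equation $2 D^2 \tau^3 = \varkappa (1 + e^{-\tau})$, so that $\tau \sim (\varkappa / D^2)^{1/3}$ as $D \to \infty$.
Then
$$
  f(x_k) - f(y) \le e^{1/6 - \tau (k - 1)} \big( f(x_0) - f(y) \big).
$$
\end{theorem}

\begin{proof}
The case $k = 1$ is trivial. Let $k \ge 2$ and $\Lambda = \sum_{i < k} L_i = \ln(\delta_0 / \delta_k)$. Summation by
parts, \eqref{Gap} and the inequality $1 - e^{-2 L_i} \le 2 L_i$ give
$$
  \sum_{i = 0}^{k - 1} (\omega_i - \omega_{i - 1}) \delta_i^2
  = \omega_{k - 1} \delta_{k - 1}^2 + \sum_{i = 0}^{k - 2} \omega_i (\delta_i^2 - \delta_{i + 1}^2)
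  \le D^2 (1 + 2 \Lambda).
$$
By Proposition~\ref{Prp_Basic}, the estimate $\Delta_i \le \delta_i L_i$ and the inequality of arithmetic and geometric
means, the same sum is at least
$$
  \varkappa \left( \sum_{i = 0}^{k - 1} \frac{1}{L_i^2} + \sum_{i = 1}^{k - 1} \frac{e^{-L_{i - 1}}}{L_i L_{i - 1}} \right)
  \ge \frac{\varkappa (k - 1)^3}{\Lambda^2} \left( 1 + e^{-\Lambda / (k - 1)} \right).
$$
Note that $\Lambda^2 (1 + 2\Lambda) \le 2 (\Lambda + 1/6)^3$. Hence $t = (\Lambda + 1/6)/(k - 1)$ satisfies
$2 D^2 t^3 \ge \varkappa (1 + e^{-t})$, which means that $t \ge \tau$.
\end{proof}

For a convex function the exact method is a proximal point method that chooses its own parameters. The next proof
combines the standard distance estimate for proximal steps (see \cite{Guler}) with a convex counterpart of
\eqref{ThreePoint}.

\begin{theorem} \label{Thrm_Convex}
Let $f$ be convex and $\eta = 0$. If $f(y) \le f(x_0)$ and $\| x_0 - y \| \le R$ with $R > 0$, then for all $k \ge 1$
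$$
  f(x_k) - f(y) \le \exp\left( - k \arcosh\Big( 1 + \frac{k}{R^2} \Big) \right) \big( f(x_0) - f(y) \big).
$$
The exponential factor does not exceed $(R^2 / (2k))^k$.
\end{theorem}

\begin{proof}
By Proposition~\ref{Prp_WellDefined} one has $\omega_i \Delta_i^2 = 1 + s_i^2$, and $x_{i + 1}$ minimizes the convex
function $f + \rho(x_i) \ell(x_i, \cdot)$. Hence
$$
  v_{i + 1} := \frac{x_i - x_{i + 1}}{\omega_i \Delta_i} \in \partial f(x_{i + 1}).
$$
Put $m_0 = 0$ and $m_i = \| v_i \|^{-2}$ for $i \ge 1$. Then
\begin{equation} \label{ConvexTwoSided}
  m_{i + 1} = \omega_i + \frac{\omega_i}{s_i^2} \ge \omega_i + \frac{1}{\Delta_i^2}, \qquad
  m_i \le \frac{s_i^2}{\Delta_i^2} = \omega_i - \frac{1}{\Delta_i^2}.
\end{equation}
For $i \ge 1$ the second estimate comes from the subgradient inequality $\Delta_i \le \| v_i \| s_i$. With
$d_i = \| x_i - y \|$ one also has
\begin{align*}
  d_i^2 - d_{i + 1}^2 &= s_i^2 + 2 \omega_i \Delta_i \langle v_{i + 1}, x_{i + 1} - y \rangle \\
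  &\ge \omega_i \Delta_i^2 - 1 + 2 \omega_i \Delta_i \delta_{i + 1} = \omega_i (\delta_i^2 - \delta_{i + 1}^2) - 1.
\end{align*}
Let $V_i = d_i^2 - m_i \delta_i^2$. Then $V_0 \le R^2$, and $V_k \ge 0$ because $\delta_k \le \| v_k \| d_k$. By
\eqref{ConvexTwoSided},
\begin{align*}
  V_i - V_{i + 1} &\ge (\omega_i - m_i) \delta_i^2 + (m_{i + 1} - \omega_i) \delta_{i + 1}^2 - 1 \\
  &\ge \frac{\delta_i^2 + \delta_{i + 1}^2}{\Delta_i^2} - 1 = \frac{1}{\cosh L_i - 1}.
\end{align*}
The function $1/(\cosh t - 1) = 2 \sum_{n \ge 1} n e^{-nt}$ is convex for $t > 0$. Summing over $i$ and applying
Jensen's inequality we get $R^2 \ge k / (\cosh(\Lambda / k) - 1)$ with $\Lambda = \ln(\delta_0 / \delta_k)$. This is the
required estimate. The last claim follows from $\arcosh(1 + t) \ge \ln(2t)$.
\end{proof}

\section{Sharpness of the estimates}
\label{Sect_Sharp}

From now on $\eta = 0$. For $R > 0$ and $\varepsilon \in (0, 1)$ let $N_{\mathrm{dc}}(R, \varepsilon)$ be the largest $k$
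for which some run of the exact method, on some DC function $f$ on a Hilbert space with a global minimizer $x_*$,
satisfies
$$
  \| x_0 - x_* \| \le R, \qquad f(x_k) - f_* \ge \varepsilon \big( f(x_0) - f_* \big) > 0.
$$
Define $N_{\mathrm{lev}}(R, \varepsilon)$ by requiring in addition that $\| x - x_* \| \le R$ whenever
$f(x) \le f(x_0)$. Define $N_{\mathrm{cvx}}(R, \varepsilon)$ by requiring instead that $f$ be convex.

\begin{theorem} \label{Thrm_Sharp}
Let $R \to \infty$ and $\varepsilon \to 0$, and write $L = \ln(1/\varepsilon)$. Then
$$
  N_{\mathrm{dc}}(R, \varepsilon) \sim \left( \frac{3R}{\varepsilon} \right)^{2/3}, \qquad
  N_{\mathrm{lev}}(R, \varepsilon) \sim \left( \frac{4}{3} \right)^{1/3} R^{2/3} L.
$$
If also $L / R^2 \to 0$, then
$$
  N_{\mathrm{cvx}}(R, \varepsilon) \sim 2^{-1/3} (R L)^{2/3}.
$$
Furthermore, for every $K < 3$ there exist a Lipschitz DC function on $\mathbb{R}$ with a unique global minimizer $x_*$
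and a point $x_0$ such that
\begin{equation} \label{SingleFunction}
  \lim_{k \to \infty} k^{3/2} \big( f(x_k) - f_* \big) > K \ell(x_0, x_*) \big( f(x_0) - f_* \big).
\end{equation}
\end{theorem}

As is customary in worst-case analysis (cf.\ \cite{THG}), we prescribe the iterates and their values and then
interpolate. All our examples are finite dimensional, and at each step the quotient in \eqref{Slope} has a unique
maximizer. By Proposition~\ref{Prp_WellDefined}, the method with $C(\cdot) = \overline{d} f(\cdot)$ then produces the
prescribed points for every DC decomposition. The two nonconvex examples use the following interpolation.

\begin{proposition} \label{Prp_Interpolation}
Let the points $x_0, \ldots, x_k, x_*$ have mutual distances at least $1$, and let
$1 \ge \delta_0 > \ldots > \delta_k > \delta_* = 0$. Suppose that for each $i < k$ the maximum of
$(\delta_i - \delta_j) / \ell(x_i, x_j)$ over $j \in \{ 0, \ldots, k, * \}$ is attained only at $j = i + 1$. Then
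$$
  f(x) = \min_j \big( \delta_j + \| x - x_j \| \big)
$$
is a Lipschitz DC function with $f(x_j) = \delta_j$ and the unique global minimizer $x_*$. For $i < k$ the point
$x_{i + 1}$ is the only maximizer in \eqref{Slope} with $x = x_i$. The same holds for an infinite sequence
$x_i \to + \infty$ in $\mathbb{R}$.
\end{proposition}

\begin{proof}
A minimum of finitely many convex functions is DC. In the infinite case $f$ is a continuous piecewise affine function on
$\mathbb{R}$ with a locally finite set of breakpoints, and is again DC. The equalities $f(x_j) = \delta_j$ hold because
$|\delta_i - \delta_j| \le \| x_i - x_j \|$.

Let $\rho \in (0, 1)$ be the maximum in the statement. Given $x$, choose $j$ with $f(x) = \delta_j + \| x - x_j \|$. Then
$$
  f(x_i) - f(x) \le \rho \ell(x_i, x_j) - \| x - x_j \| \le \rho \ell(x_i, x) - (1 - \rho) \| x - x_j \|.
$$
Thus $f(x_i) - f(x) \le \rho \ell(x_i, x)$, and equality holds exactly when $j = i + 1$ and $x = x_j$.
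\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thrm_Sharp}]
\textit{Upper estimates.} Theorems~\ref{Thrm_General} and \ref{Thrm_Bounded} with $y = x_*$ and $D = \sqrt{1 + R^2}$ give
$N_{\mathrm{dc}} \le (3D / \varepsilon)^{2/3}$ and $N_{\mathrm{lev}} \le 1 + (L + 1/6)/\tau$. By
Theorem~\ref{Thrm_Convex}, the number $t = N_{\mathrm{cvx}} / R^2$ satisfies $t \arcosh(1 + t) \le L / R^2$. If
$L / R^2 \to 0$, then $t \to 0$ and $\sqrt{2}\, t^{3/2} \le (1 + o(1)) L / R^2$. These are the required upper bounds.

\smallskip
\textit{General DC functions.} Fix $c > 1/3$, so that $\mu = 2 / (9c^2) < 2$. For $i \ge 1$ put
$$
  \xi_i = c (i + 4)^{3/2}, \quad \gamma_i = i^{-3/2}, \quad
  \Phi_i(m) = \frac{\gamma_i - \gamma_{i + m}}{\ell(\xi_i, \xi_{i + m})}.
$$
For fixed $m \ge 1$ and $i \to \infty$ Taylor's formula gives
\begin{align*}
  \gamma_i - \gamma_{i + m} &= \frac{3m}{2}\, i^{-5/2} \Big( 1 - \frac{5m}{4i} + \mathcal{O}(i^{-2}) \Big), \\
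  \ell(\xi_i, \xi_{i + m}) &= \frac{3cm}{2}\, i^{1/2}
  \Big( 1 + \frac{2}{i} + \frac{m}{4i} + \frac{\mu}{m^2 i} + \mathcal{O}(i^{-2}) \Big).
\end{align*}
Therefore, up to terms of order $i^{-2}$,
$$
  c i^3 \Phi_i(1) = 1 - \frac{7/2 + \mu}{i}, \quad c i^3 \Phi_i(2) = 1 - \frac{5 + \mu/4}{i}, \quad
  \frac{c i^3 \gamma_i}{\ell(\xi_i, 0)} = 1 - \frac{6}{i}.
$$
Since $\mu < 2$, for all large $i$ the number $\Phi_i(1)$ is strictly greater than both $\Phi_i(2)$ and
$\gamma_i / \ell(\xi_i, 0)$. The function
$$
  \xi \mapsto \big( (\xi / c)^{2/3} - 4 \big)^{-3/2} - \gamma_i + \Phi_i(1) \ell(\xi_i, \xi)
$$
is convex for $\xi > 8c$, vanishes at $\xi_{i + 1}$ and is positive at $\xi_{i + 2}$. It is thus positive for all
$\xi \ge \xi_{i + 2}$, that is, $\Phi_i(m) < \Phi_i(1)$ for all $m \ge 2$.

Hence for every large $n$ Proposition~\ref{Prp_Interpolation} applies to $x_i = \xi_{n + i}$,
$\delta_i = \gamma_{n + i}$ and $x_* = 0$. The relative gap after $k$ steps equals $(n / (n + k))^{3/2}$. Since
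$n^{3/2} / \ell(\xi_n, 0) \to 1/c$, we obtain \eqref{SingleFunction} when $1/c > K$ and $n$ is large. If $n$ is the largest
integer with $\xi_n \le R$, then
$N_{\mathrm{dc}} \ge \lfloor n (\varepsilon^{-2/3} - 1) \rfloor \sim (R / (c \varepsilon))^{2/3}$. It remains to let
$c \to 1/3$.

\smallskip
\textit{Bounded sublevel sets.} Fix $c \in (0, 4/3)$. For small $\theta > 0$ put
$$
  r = 1 - \theta, \quad \sigma^2 = \frac{1}{c \theta}, \quad S^2 = \frac{1 + \sigma^2}{\theta^2}, \quad
  \beta = \frac{\sigma^2}{2 S^2} \le \frac{\theta^2}{2}.
$$
The Gaussian kernel is positive definite. So for any $k$ there exist vectors $x_0, \ldots, x_k \in \mathbb{R}^{k + 1}$
with $\langle x_i, x_j \rangle = S^2 e^{-\beta (i - j)^2}$. Let $\delta_i = r^i$ and $x_* = 0$. The numbers
$\psi(m) = \| x_i - x_{i + m} \|^2 = 2 S^2 (1 - e^{-\beta m^2})$ satisfy
$$
  \frac{\sigma^2 m^2}{1 + \beta m^2} \le \psi(m) \le \sigma^2 m^2.
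$$
We check the assumptions of Proposition~\ref{Prp_Interpolation} for all small $\theta$, uniformly in $k$. The mutual
distances tend to infinity as $\theta \to 0$. The index $i + 1$ is strictly better than $*$, because
$1 + \psi(1) \le \theta^2 S^2 < \theta^2 (1 + S^2)$. It is strictly better than $i + m$, $m \ge 2$, provided that
\begin{equation} \label{SphereCond}
  G_m^2 (1 + \sigma^2) < 1 + \psi(m), \quad \text{where } G_m = \frac{1 - r^m}{\theta}.
\end{equation}
If $\beta m^2 \ge 1$, then $\psi(m) \ge S^2 \ge G_m^2 (1 + \sigma^2)$, and \eqref{SphereCond} holds.

Let $\beta m^2 < 1$. From $(1 - r^j) + (1 - r^{m - j}) \ge 1 - r^m$ it follows that
$$
  m - G_m = \sum_{j = 1}^{m - 1} (1 - r^j) \ge \frac{m - 1}{2}\, \theta G_m,
$$
whence $G_m^2 \le m^2 / (1 + (m - 1) \theta)$. Also,
$$
  \frac{m^2 (1 + \sigma^2)}{1 + \psi(m)} \le (1 + \beta m^2) \frac{m^2 (1 + \sigma^2)}{1 + \sigma^2 m^2}
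  \le (1 + \beta m^2) \big( 1 + c \theta (1 - m^{-2}) \big).
$$
Thus \eqref{SphereCond} follows from the inequality
$$
  \frac{\beta m^2}{\theta} + c (1 - m^{-2})(1 + \beta m^2) < m - 1.
$$
Since $\beta m^2 \le \sqrt{\beta}\, m \le \theta m / \sqrt{2}$, its left-hand side is at most $m / \sqrt{2} + 8/3$. This
is less than $m - 1$ for $m \ge 13$. For $2 \le m \le 12$ the left-hand side tends, as $\theta \to 0$, to
$c (1 - m^{-2}) \le \frac{3}{4} c (m - 1) < m - 1$. This proves \eqref{SphereCond}.

For the function from Proposition~\ref{Prp_Interpolation} the set $\{ x \mid f(x) \le f(x_0) \}$ lies in the ball of
radius $S + 1$ around $x_*$. Choose $\theta$ so that $S + 1 = R$. Then $1/\theta \sim c^{1/3} R^{2/3}$, and
$N_{\mathrm{lev}} \ge \lfloor L / \ln(1/r) \rfloor \sim c^{1/3} R^{2/3} L$. Now let $c \to 4/3$.

\smallskip
\textit{Convex functions.} Fix $c \in (0, 1/2)$ and $\beta \in (\pi c^2, \pi / 4)$. Since
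$\int_0^\infty e^{-\beta t^2} dt = \frac{1}{2} \sqrt{\pi / \beta} > 1$, there is $T$ with
$\int_0^T e^{-\beta t^2} dt > 1$. Put
$$
  k = \big\lfloor (c R^2 L^2)^{1/3} \big\rfloor, \quad \theta = \frac{L}{k}, \quad J = \lceil T / \theta \rceil, \quad
  r = e^{-\theta}, \quad q = e^{-\beta \theta^2}, \quad s^2 = \frac{r}{q - r}.
$$
In the limit under consideration $\theta \to 0$, $J / k \to 0$ and $s^2 \sim 1/\theta$. Note that
$s^2 / (1 + s^2) = r / q$. We claim that the sums $Q_m = (r/q) \sum_{j = 1}^m q^{j^2}$ eventually satisfy
\begin{equation} \label{GaussSums}
  (1 - r) Q_m \ge r \quad (m \ge J), \qquad (1 - r) Q_m \ge r (1 - r^m) \quad (m \ge 0).
\end{equation}
The first inequality holds because $(1 - r) Q_J \to \int_0^T e^{-\beta t^2} dt > 1$. The second one says that the partial
sums of the series $\sum_{j \ge 1} (q^{j^2 - 1} - r^{j - 1})$ are nonnegative. The terms of this series are nonnegative
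while $\beta \theta (j + 1) \le 1$ and negative afterwards, so the partial sums first increase and then decrease. They
are nonnegative for $m \ge J$ by the first inequality, and hence for all $m$.

Choose vectors $u_0, \ldots, u_{k + J}$ in a Euclidean space with $\langle u_i, u_j \rangle = s^2 q^{(i - j)^2}$. For
$0 \le i \le k$ define
$$
  x_i = u_{i + 1} + \ldots + u_{k + J}, \qquad
  A_i(x) = r^i + \frac{r^{i - 1} (1 - r)}{1 + s^2} \langle u_i, x - x_i \rangle,
$$
and let $f = \max\{ 0, A_0, \ldots, A_k \}$. By \eqref{GaussSums} and the inequality $\langle u_i, u_j \rangle \le s^2$,
\begin{align*}
  A_i(0) &= r^i - r^{i - 1} (1 - r) Q_{k + J - i} \le 0, \\
  A_i(x_j) &= r^i - r^{i - 1} (1 - r) Q_{j - i} \le r^j && (j > i), \\
  A_i(x_j) &\le r^i + (i - j) r^{i - 1} (1 - r) \le r^j && (j < i).
\end{align*}
Thus $f(x_j) = r^j$, and $x_* = 0$ is a global minimizer with $f_* = 0$. For $1 \le i \le k$ and any $x$ the
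Cauchy--Schwarz inequality gives
\begin{align*}
  f(x_{i - 1}) - f(x) \le r^{i - 1} - A_i(x)
  &= \frac{r^{i - 1} (1 - r)}{1 + s^2} \big( 1 + \langle u_i, x_{i - 1} - x \rangle \big) \\
  &\le \frac{r^{i - 1} (1 - r)}{\sqrt{1 + s^2}}\, \ell(x_{i - 1}, x),
\end{align*}
with equality throughout iff $x = x_{i - 1} - u_i = x_i$. So the method generates $x_0, \ldots, x_k$, and
$f(x_k) = \varepsilon f(x_0)$. Finally,
$$
  \| x_0 \|^2 \le (k + J) s^2 \sum_{j \in \mathbb{Z}} q^{j^2} \sim \sqrt{\frac{\pi}{\beta}}\, \frac{k}{\theta^2}
  \sim c \sqrt{\frac{\pi}{\beta}}\, R^2,
$$
and $c \sqrt{\pi / \beta} < 1$. Hence eventually $\| x_0 \| \le R$ and $N_{\mathrm{cvx}} \ge k$. Letting $c \to 1/2$
completes the proof.
\end{proof}

\begin{remark}
(i)~The first construction is one dimensional. Its iterates move away from the only global minimizer, while their values
converge to the minimum. Keeping finitely many points gives a coercive piecewise affine function on which the method
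is equally slow for any prescribed number of steps. In the other two constructions the dimension grows with the number
of steps, and we do not claim that those bounds are sharp in a fixed dimension.

\noindent(ii)~The convex example is polyhedral. With $h = 0$ and $S_h = \{ 0 \}$ there is no $z$ to select, so
Theorem~\ref{Thrm_Sharp} also gives the exact dimension-free asymptotics for the method of global codifferential descent
\cite{MGCD} on convex piecewise affine functions represented in this way.
\end{remark}

\section{The role of the selection rule}
\label{Sect_Rule}

It may seem better to compute all the points $y(z)$, $z \in C_-(x_k)$, and to move to one with the least value of $f$, as
is done in the piecewise affine case in \cite{MGCD}. In a single step this \textit{best value rule} gains at least as
much as \eqref{Rule}. Over many steps, however, it admits no estimate of the relative gap that depends only on $k$ and
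$\| x_0 - x_* \|$ and tends to zero.

\begin{example}
Let $M$ be large, and write the points of $\mathbb{R}^2$ as $x = (\xi, M t)$. Define
$$
  g(x) = \xi^2 + t^2, \quad h(x) = \max\{ 0, t - 1.01 \}, \quad x_0 = (1, 0).
$$
Then $f = \xi^2 + \min\{ t^2, (t - 0.5)^2 + 0.76 \}$, $x_* = 0$, $f_* = 0$, and $f(x_0) = \| x_0 - x_* \| = 1$. Let
$C(x) = \{ z', z'' \}$ correspond to the two affine pieces of $h$, so that $\phi_{z'} = g - f(x)$ and
$\phi_{z''} = g - t + 1.01 - f(x)$. By Proposition~\ref{Prp_Slope} the point $y(z)$ maximizes $- \phi_z / \ell(x, \cdot)$.

At $x_0$ one finds $y(z') = (1 - s, 0)$, where $s$ maximizes $(2s - s^2)/\sqrt{1 + s^2}$ and thus solves $s^3 + 2s = 2$.
Hence $s < 0.8$ and $f(y(z')) > 0.04$. The point $y(z'')$ maximizes
$$
  \frac{M (t - t^2 - 0.01 - \xi^2)}{\sqrt{1 + (1 - \xi)^2 + M^2 t^2}}.
$$
The numerator is nonnegative on a disc in the $(\xi, t)$-plane on which $t \ge 0.01$. As $M \to \infty$, the quotient
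converges uniformly on this disc to $1 - t - (0.01 + \xi^2)/t$, whose only maximizer is $(0, 0.1)$. Therefore
$f(y(z'')) \to 0.01$, and for large $M$ the best value rule takes $x_1 = y(z'')$. From then on $f(x_k) < 0.76$, so that
$\phi_{z''} > 0$ and only $z'$ is available.

Write $x_k = (\xi_k, M t_k)$. We show by induction that $(\xi_k, t_k) \to (0, 0.1)$ as $M \to \infty$ for every $k \ge 1$.
The point $x_{k + 1}$ maximizes $(g(x_k) - g(\cdot)) / \ell(x_k, \cdot)$. Thus $x_k - x_{k + 1}$ is a positive multiple of
$\nabla g(x_{k + 1})$, which gives $|\xi_{k + 1}| \le |\xi_k|$ and $0 \le t_{k + 1} \le t_k$. Suppose that
$t_{k + 1} \to t' < 0.1$ along a sequence of values of $M$. Then the maximum, multiplied by $M$, tends to $0.1 + t'$. The
competing point $(0, M t'')$ with $t' < t'' < 0.1$ gives the larger limit $0.1 + t''$, a contradiction.

Consequently, for every fixed $k \ge 1$ the best value rule gives $f(x_k) \to 0.01$ as $M \to \infty$. Exact steepest
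global descent gives $f(x_k) \le 3 \sqrt{2}\, k^{-3/2}$ for all $M$ by Theorem~\ref{Thrm_General}.
\end{example}

\section{Conclusions}

Repeating the improvement step of \cite{Source} with the witness of largest norm, or of nearly largest norm in the sense
of \eqref{Rule}, minimizes every DC function that is bounded below. We determined the worst-case number of steps of the
exact method, with the leading constant, for general DC functions, for DC functions with a bounded sublevel set, and for
convex functions. Two questions remain. One is whether the last two bounds improve in a fixed dimension. The other is
what survives when the global codifferential is replaced by the sampled inner approximations suggested in \cite{Source}.

\end{document}
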